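# Exact Rates for Task-Driven Exploration in Nonlinear Systems, Without Uniform Excitation

Claude

*Autonomous unpublished manuscript*

**Abstract.** A learner explores an unknown nonlinear system for $T$ episodes and then commits to a controller. Wagenmaker, Shi and Jamieson (2023) bounded the resulting excess cost by the value of a task-weighted $A$-optimal design, multiplied by an unspecified constant and a logarithmic factor. Their theorem and its later extension require every feature direction to be excitable.

We determine the exact leading term, in expectation and at every failure probability $\delta<1/2$. Our algorithm attains it up to a factor $1+o(1)$, and the finite-sample remainder improves from $T^{-3/2}$ to $T^{-2}$. A local minimax lower bound with the same constant holds for all adaptive learners. We also replace uniform excitation by a coverage condition, which is automatic when the learner may run its own controllers. The minimum eigenvalue then disappears from the guarantee, and only a task-weighted conditioning term remains. We show that this term cannot be dropped.

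## 1 Introduction

Model-based control spends a budget of experiments on a model whose only purpose is to produce a good controller. Wagenmaker et al. (2023) studied how to spend this budget on systems
$$x_{h+1}=A_\star\phi(x_h,u_h)+w_h,\qquad w_h\sim\mathcal N(0,\sigma^2I),\tag{1.1}$$
where the feature map $\phi$ is known and $A_\star\in\mathbb R^{d_x\times d_\phi}$ is not. Their main theorem bounds the excess cost, with probability $1-\delta$, by
$$C\log\frac{6d_xd_\phi}{\delta}\cdot\frac{\sigma^2\Phi^\star}{T}+\frac{\mathrm{poly}(1/\lambda^\star_{\min},\dots)}{T^{3/2}}.\tag{1.2}$$
Here $\Phi^\star$ is the value of a task-weighted $A$-optimal design, and $\lambda^\star_{\min}$ is the largest attainable minimum eigenvalue of the feature covariance. This leaves two questions.

***What is the exact price of learning a controller?*** The accompanying lower bound is $\sigma^2\Phi^\star/(3T)$. It concerns the mean, and exploration that is fixed in advance. It does not determine the constant or the dependence on $\delta$, and it does not cover adaptive exploration.

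***Must every direction be excited?*** The bound (1.2) takes effect only after $\mathrm{poly}(1/\lambda^\star_{\min})$ episodes. One hard-to-reach feature can therefore make it vacuous, even if that feature has no bearing on the task.

Our contributions are as follows.

1. We replace (1.2) by $(1+o(1))\,\sigma^2q^\star_\delta/(2T)+\mathrm{poly}/T^2$, where $q^\star_\delta$ is an explicit Gaussian quantile minimized over designs. In expectation, the same bound holds with $\Phi^\star$ in place of $q_\delta^\star$ (Corollary 1).
2. We prove that no adaptive learner improves on either constant (Theorem 2).
3. For sub-exponential costs, we prove a finite-sample bound under a coverage condition, with no dependence on $\lambda^\star_{\min}$, which may be zero (Theorem 1). Its one additional term cannot be dropped (Proposition 2).

### 1.1 Motivating Example

Take two steps of the scalar system
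$$x_{h+1}=a_1\mathbf 1\{x_h=0\}+a_2\mathbf 1\{x_h>z\}+w_h,\qquad x_1=0,\quad\sigma=1,\quad z>0.$$
A controller plays a constant $\theta$ and pays $1-e^{-(\theta-x_2)^2/2}$, so only $a_1$ matters. At $a_1=0$ we have $\lambda^\star_{\min}\le e^{-z^2/2}$, and the burn-in for (1.2) is exponential in $z^2$. Every term in our Theorem 1 is independent of $z$.

The confidence level also affects which experiment is best. Suppose that $k+1$ coordinates share a unit measurement budget, that their squared errors have weights $1,1/k,\dots,1/k$, and that $\log(1/\delta)=k$. The $A$-optimal design gives the first coordinate a share $1/(1+\sqrt k)$. By Proposition 1 below, its $(1-\delta)$-quantile of error is of order $k^{3/2}$. Shares proportional to the weights achieve order $k$. An optimal high-probability guarantee thus needs a different design objective.

## 2 Related Work

**Task-driven exploration.** Wagenmaker et al. (2021) introduced the model-task Hessian for linear systems, and Wagenmaker et al. (2023) extended it to (1.1). The strongest later result we know is that of Lee et al. (2024). Their leading term can be brought arbitrarily close to $(2+4\log(4/\delta))\sigma^2\Phi^\star/T$. For a fixed policy, they also bound the estimation error by a trace term plus an operator-norm term. They allow nonlinear dependence on the parameters, which we do not. They assume persistent excitation and a known policy that identifies the system.

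**Lower bounds in identification and control.** For LQG with a fixed exploration policy, Lee et al. (2026) prove a lower bound with constant $1/4$ and note that certainty equivalence has asymptotic constant $1/2$. Ito and Proutiere (2026) match upper and lower bounds up to constant factors for active identification of linear systems with centered inputs.

**Efficiency of adaptive experiments.** Asymptotic efficiency under adaptive designs has been established in other models (Armstrong, 2022; Li and Zhao, 2024). Higbee (2026) proves asymptotic optimality of a two-wave experiment followed by a one-step policy estimator, and our algorithm has the same outline. In our problem the attainable designs depend on unknown dynamics, and the upper bound must hold at finite $T$ with nearly singular information.

**Techniques.** Our first phase uses elliptical-potential exploration (Abbasi-Yadkori et al., 2011; Kakade et al., 2020) and a Hellinger change of measure as in Foster et al. (2021). The one-step correction goes back to Le Cam (see van der Vaart, 1998). Choosing weights by trading variance against worst-case bias follows Donoho (1994) and Hirshberg and Wager (2021), and Mutný and Krause (2022) use such a tradeoff for design. Padding a martingale to a fixed quadratic variation is a classical device (Bolthausen, 1982). To avoid a minimum eigenvalue, we combine these tools with an interpolation argument in the controller parameter.

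## 3 Preliminaries

**Notation.** $\|\cdot\|$ is the Euclidean or operator norm, and $\dagger$ is the pseudoinverse. Let $d=d_xd_\phi$. We identify $\Delta\in\mathbb R^{d_x\times d_\phi}$ with the vector of its stacked rows. For symmetric $M$, the matrix $\check M:=I_{d_x}\otimes M$ then maps $\Delta$ to $\Delta M$. The letter $c$ denotes positive universal constants.

**Setting.** Episodes have length $H$ and a fixed initial state. Before each of $T$ episodes, the learner uses all past data to choose a policy from a known class $\Pi_{\exp}$. It then returns a controller from $\Pi^\star=\{\pi^\theta:\theta\in\mathbb R^{d_\theta}\}$, where $u_h=\pi_h^\theta(x_{1:h})$. The stage costs are known and nonnegative. Write
$$c_\theta=\sum_{h=1}^H\mathrm{cost}_h\big(x_h,\pi^\theta_h(x_{1:h})\big),\qquad J(\theta;A)=\mathbb E_{A,\theta}[c_\theta],\qquad \mathcal R(\theta;A)=J(\theta;A)-\inf_{\theta'}J(\theta';A).$$
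The learner knows $\sigma$ and a bound $B_A\ge\|A_\star\|$. All selections are taken to be measurable.

**System notation.** For a trajectory $\tau$, put $\phi_h=\phi(x_h,u_h)$ and $\psi(\tau)=\sum_h\phi_h\phi_h^\top$. For a policy or finite mixture of policies $\omega$, let $\Lambda_{A,\omega}=\mathbb E_{A,\omega}[\psi]$ and $\Lambda_\omega=\Lambda_{A_\star,\omega}$. Let $\Omega$ be the convex hull of $\{\Lambda_\pi:\pi\in\Pi_{\exp}\}$.

### 3.1 Regularity Assumptions

**Assumption 1 (Bounded features).** $\|\phi(x,u)\|\le B_\phi$, where $B_\phi\ge1$. We set $D=HB_\phi^2$.

**Assumption 2 (Smoothness).** The derivatives of orders one to four of $u\mapsto\phi(x,u)$ and $\theta\mapsto\pi_h^\theta(x_{1:h})$ exist and are bounded by $L_\phi$ and $L_\theta$. The stage costs are $C^4$ in $u$. We set $\bar c_\theta=\sum_{j=0}^4\|\nabla_\theta^jc_\theta\|$.

**Assumption 3 (Separated optimum).** For some $\theta_\star$, some $\mu>0$, and all $\theta$,
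$$J(\theta;A_\star)-J(\theta_\star;A_\star)\ge\tfrac\mu2\min\{\|\theta-\theta_\star\|^2,1\}.$$

**Assumption 4 (Excitation or coverage).** One of the following holds.

- **(E)** Some $\Lambda\in\Omega$ satisfies $\Lambda\succeq\lambda^\star_{\min}I\succ0$. Also, $\mathbb E_{A,\theta}[\bar c_\theta^2]\le L_{\rm cost}$ for all $\theta$ and all $A$ in $\mathcal A:=\{\|A-A_\star\|_F<r_{\rm cost}\}$, where $r_{\rm cost}\le1$.
- **(C)** For some $\kappa\ge1$ and all $M\succeq0$,
$$\sup_{\pi\in\Pi^\star}\mathrm{tr}(M\Lambda_\pi)\le\kappa\sup_{\pi\in\Pi_{\exp}}\mathrm{tr}(M\Lambda_\pi).$$
Also, $(\mathbb E_{A,\theta}[\bar c_\theta^p])^{1/p}\le pL_{\rm cost}$ for all $p\ge1$, all $\theta$, and all $A$ in $\mathcal A:=\{\|A\|<B_A+1\}$.

Case (E) is the setting of Wagenmaker et al. (2023), with two requirements of their argument made explicit. First, differentiating $J$ requires regularity of the cost in $u$, which Lee et al. (2024) also assume. For costs that depend only on the state, $\bar c_\theta=c_\theta$ and nothing is added. Second, their continuity proof for the optimal controller uses a positive cost gap away from $\theta_\star$. This gap and their positive definite Hessian give Assumption 3. We express lower-order terms through $1/\mu$, where they use derivative bounds and a radius for the optimal controller.

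In case (C), coverage holds with $\kappa=1$ if $\Pi^\star\subseteq\Pi_{\exp}$. It also holds with $\kappa=D/\lambda^\star_{\min}$ under uniform excitation. Since the states are sub-Gaussian, the moment condition holds whenever $\bar c_\theta$ grows at most quadratically in the states, uniformly in $\theta$.

## 4 Exactly Optimal Exploration in Nonlinear Systems

Define
$$P=\nabla_\theta^2J(\theta_\star;A_\star),\qquad G=\nabla_A\nabla_\theta J(\theta_\star;A_\star)\in\mathbb R^{d_\theta\times d},\qquad W=P^{-1/2}G.$$
By the implicit function theorem, $\mathcal H:=W^\top W$ is the model-task Hessian of Wagenmaker et al. (2023).

Call $M\succeq0$ *admissible* if $W\check M^\dagger\check M=W$, and in that case set $S(M)=W\check M^\dagger W^\top$. The identity $u^\top S(M)u=\sup_z(2u^\top Wz-z^\top\check Mz)$ shows that $S$ is decreasing in the semidefinite order. Let $\Omega_\star$ be the set of admissible elements of $\Omega$, which is nonempty by Lemma D.2.

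For a covariance matrix $S$ and $X\sim\mathcal N(0,S)$, define
$$\rho_{\rm av}(S)=\sqrt{\mathrm{tr}\,S},\qquad\rho_\delta(S)=\min\{t\ge0:\mathbb P(\|X\|>t)\le\delta\}.$$
Put $q_\delta(\Lambda)=\rho_\delta(S(\Lambda))^2$. Our two complexity measures are
$$q_\delta^\star=\inf_{\Lambda\in\Omega_\star}q_\delta(\Lambda),\qquad\Phi^\star=\inf_{\Lambda\in\Omega_\star}\mathrm{tr}(\mathcal H\check\Lambda^\dagger).$$

**Proposition 1.** For $\delta\le1/2$ and $S\succeq0$,
$$c\big(\mathrm{tr}\,S+\|S\|\log\tfrac1\delta\big)\le\rho_\delta(S)^2\le\Big(\sqrt{\mathrm{tr}\,S}+\sqrt{2\|S\|\log\tfrac1\delta}\Big)^2.$$

Thus $\log(1/\delta)$ multiplies only the largest eigenvalue, and no factor $\log d$ appears.

### 4.1 Algorithm and Upper Bound

Given $\eta\in(0,1/4]$, $\delta\in(0,1/2)$ and $T\ge4$, set
$$n=\lceil\eta T\rceil,\quad N=T-n\ge n,\quad\ell=\log\frac{5dT^2}{\eta\delta},\quad\beta=\sqrt{d_x}\Big(\sigma\sqrt{(d_\phi+2)\ell}+\sqrt DB_A\Big),$$
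$$b=(1+\beta/\sigma)^2,\qquad m=12b^3d_\phi\ell,\qquad\lambda=\frac{8Dbm}{\eta n},\qquad\gamma=\frac{5\beta m\sqrt{bdD}}{n}.$$

**Algorithm 1** (input: $T,\eta,\delta$, and $\rho\in\{\rho_\delta,\rho_{\rm av}\}$).

1. **Pilot.** For $t\le n+1$, let $\Sigma_t=DI+\sum_{s<t}\psi(\tau_s)$. Let $\hat A_t$ be the ridge estimate $(\sum_{s<t}\sum_hx^s_{h+1}\phi_h^{s\top})\Sigma_t^{-1}$, projected onto $\{\|A\|\le B_A\}$ in the norm $\|\cdot\,\Sigma_t^{1/2}\|_F$. In episode $t\le n$, play a policy $\pi_t$ attaining at least half of $\sup_{\pi\in\Pi_{\exp}}\mathrm{tr}(\Sigma_t^{-1}\Lambda_{\hat A_t,\pi})$. Then set
$$\hat A=\hat A_{n+1},\qquad\Sigma=\Sigma_{n+1},\qquad\mathcal K=\{\Delta:\|\Delta\Sigma^{1/2}\|_F\le\beta\}.$$
2. **Linearize.** Let $\hat\theta$ minimize $J(\cdot;\hat A)$. Define $\hat P,\hat G,\hat W$ as above, at $(\hat\theta,\hat A)$. Put $\hat\Lambda_\omega=\Lambda_{\hat A,\omega}$ and $\Gamma_\omega=(1+\eta)^2\hat\Lambda_\omega+\lambda I$.
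3. **Design.** Over mixtures $\omega$ on $\Pi_{\exp}$ and matrices $V\in\mathbb R^{d_\theta\times d}$, choose $(\hat\omega,\hat V)$ within $1/T$ of the infimum of
$$F(\omega,V)=\frac{\sigma}{\sqrt N}\,\rho(V\check\Gamma_\omega V^\top)+\mathrm{bias}(\omega,V),$$
$$\mathrm{bias}(\omega,V):=\sup_{\Delta\in\mathcal K}\|\hat W\Delta-V(\Delta\hat\Lambda_\omega)\|+\gamma\|V\|_F.$$
4. **Collect.** Run $N$ independent episodes from $\hat\omega$, and let $\Lambda_N$ be their average of $\psi$. With an independent standard Gaussian $Z\in\mathbb R^{d_x\times d_\phi}$, form
$$Y=\frac1N\sum_{t>n}\sum_h(x^t_{h+1}-\hat A\phi^t_h)\phi_h^{t\top}+\frac{\sigma}{\sqrt N}Z(\Gamma_{\hat\omega}-\Lambda_N)^{1/2}.$$
5. **Correct.** Return $\hat\theta_T=\hat\theta-\hat P^{-1/2}\hat VY$. If any step is undefined, return $0$.

Throughout, $C_{\rm poly}$ denotes a polynomial in
$$d_x,\ d_\phi,\ H,\ B_A,\ B_\phi,\ L_\phi,\ L_\theta,\ L_{\rm cost},\ \sigma,\ 1/\sigma,\ 1/\mu,\ 1/\eta,\ \log(T/\delta).$$
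Under (E) it also depends polynomially on $1/\lambda^\star_{\min}$ and $1/r_{\rm cost}$. Under (C) its only further argument is $\kappa$. We write $x\lesssim y$ for $x\le C_{\rm poly}\,y$.

**Theorem 1.** Suppose Assumptions 1–4 hold. Let $\alpha=2$ under (E) and $\alpha=3/2$ under (C). With $\rho=\rho_\delta$, Algorithm 1 satisfies, with probability at least $1-\delta$,
$$\mathcal R(\hat\theta_T;A_\star)\le\inf_{\Lambda\in\Omega_\star}\left\{(1+c\eta)\frac{\sigma^2q_\delta(\Lambda)}{2T}+\frac{C_{\rm poly}\,\mathrm{tr}\big(\mathcal H(\check\Lambda^\dagger)^2\big)}{T^2}\right\}+\frac{C_{\rm poly}}{T^\alpha}.$$
With $\rho=\rho_{\rm av}$, the same bound holds for $\mathbb E[\mathcal R(\hat\theta_T;A_\star)]$, with $\mathrm{tr}(\mathcal H\check\Lambda^\dagger)$ in place of $q_\delta(\Lambda)$.

Under (C), a small eigenvalue of $\Lambda$ enters the bound only through the weight that $\mathcal H$ gives its eigenvector. Under (E), we obtain a direct sharpening of (1.2).

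**Corollary 1.** Under Assumptions 1–3 and (E), the two guarantees become
$$\mathcal R\le(1+c\eta)\frac{\sigma^2q^\star_\delta}{2T}+\frac{C_{\rm poly}}{T^2}\quad\text{with probability }1-\delta,\qquad\mathbb E[\mathcal R]\le(1+c\eta)\frac{\sigma^2\Phi^\star}{2T}+\frac{C_{\rm poly}}{T^2}.$$

For large $T$, taking $\eta=1/\log T$ makes the leading factor $1+o(1)$ and adds only logarithms to the remainder.

**Remark 4.1 (Computation).** Like the earlier guarantees, ours is statistical. Steps 1–3 assume optimization oracles on the estimated model. The algorithm does not need to know $\mu$, $\kappa$, $\lambda^\star_{\min}$, or which case of Assumption 4 holds. We have not optimized the degree of $C_{\rm poly}$.

### 4.2 Lower Bounds for Adaptive Learners

**Theorem 2.** Suppose Assumptions 1–4 hold and $\|A_\star\|<B_A$. Fix $\delta\in(0,1/2)$. Let $\mathcal B_T=\{A:\|A-A_\star\|_F\le r_T\}$, where $r_T\to0$ and $\sqrt T\,r_T\to\infty$. Write $L_T=2T\,\mathcal R(\hat\theta_T;A)/\sigma^2$.

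(a) For every sequence of adaptive, randomized learners and every $0\le q<q_\delta^\star$,
$$\liminf_{T\to\infty}\sup_{A\in\mathcal B_T}\mathbb P_A(L_T>q)>\delta,\qquad\liminf_{T\to\infty}\sup_{A\in\mathcal B_T}\mathbb E_A[L_T]\ge\Phi^\star.$$

(b) Run Algorithm 1 with $\eta=1/\log T$. If $\rho=\rho_\delta$ and $q>q^\star_\delta$, then $\sup_{A\in\mathcal B_T}\mathbb P_A(L_T>q)\le\delta$ for all large $T$. If $\rho=\rho_{\rm av}$, then $\limsup_T\sup_{A\in\mathcal B_T}\mathbb E_A[L_T]\le\Phi^\star$.

Compared with the lower bound of Wagenmaker et al. (2023), part (a) raises the constant from $1/3$ to $1/2$, permits adaptivity, and needs no element of $\Omega$ to be invertible. It is asymptotic, whereas theirs holds at finite $T$.

The next result concerns the second term of Theorem 1.

**Proposition 2.** For all $B\ge1$ and $T\ge1$, there are two systems differing only in $A_\star$ with the following properties. Both satisfy Assumptions 1–3 and (C), with $B_A=B$ and all other constants universal, and both have $q^\star_{1/4}\le B^{-2}$. Yet every learner has $\mathcal R\ge1/(100T)$ with probability at least $5/16$ on one of them.

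Taking $B$ large and then $T$ large shows that, under (C), no bound of the form $K\sigma^2q^\star_\delta/T+C_{\rm poly}T^{-1-a}$ holds with universal $K,a>0$.

## 5 Experiment Design Without a Minimum Eigenvalue

Without excitation, $\Delta_\star:=A_\star-\hat A$ need not be small. The pilot instead makes the prediction error small under every exploration policy. Both results in this section use only Assumption 1.

**Proposition 3.** There is an event $\mathcal E_1$, determined by the pilot and of probability at least $1-2de^{-\ell}$, on which $\Delta_\star\in\mathcal K$ and
$$\mathrm{tr}(\Sigma^{-1}\Lambda_\omega)\le m/n,\qquad\mathrm{tr}(\Sigma^{-1}\hat\Lambda_\omega)\le m/n$$
for all mixtures $\omega$ on $\Pi_{\exp}$.

This is enough to plan the remaining episodes on the estimated model.

**Proposition 4.** On $\mathcal E_1$, for all such $\omega$ and all $\Delta\in\mathcal K$,
$$\Gamma_\omega\preceq(1+\eta)^3\Lambda_\omega+2\lambda I,\qquad\|\Delta(\Lambda_\omega-\hat\Lambda_\omega)\|_F\le\tfrac25\gamma.\tag{5.1}$$
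Conditionally on any pilot in $\mathcal E_1$, with probability at least $1-3de^{-\ell}$ the following event $\mathcal E_2$ holds:
$$\Lambda_N\preceq\Gamma_{\hat\omega},\qquad\|\Delta_\star(\Lambda_N-\hat\Lambda_{\hat\omega})\|_F\le\gamma.\tag{5.2}$$

### 5.1 From Propositions 3 and 4 to Theorem 1

Since $\gamma\lesssim1/T$, the covariance error contributes only at second order to the corrected controller. It remains to justify linearizing $\nabla_\theta J$ in $A$ when $\Delta_\star$ is large.

Coverage shows that the linearization error of $J$ itself is $\lesssim1/T$, for every $\theta$. This does not directly control the gradient, which involves $\Delta_\star\nabla_u\phi$. However, the error has four bounded derivatives in $\theta$, so interpolation bounds its gradient by $C_{\rm poly}T^{-3/4}$. Squaring gives the $T^{-3/2}$ remainder under (C).

## A Technical Tools

Let $\Psi$ be the standard normal upper tail. We use the following known results.

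- **Anderson (1955).** For a centered Gaussian $X$ and a fixed $v$, $\mathbb P(\|X+v\|\le t)\le\mathbb P(\|X\|\le t)$. Hence $\|X\|$ is stochastically increasing in the covariance of $X$.
- **Gaussian isoperimetry (Borell, 1975).** Let $g$ be standard Gaussian and $f$ be $L$-Lipschitz. If $\mathbb P(f(g)>t)\le\Psi(z)$, then $\mathbb P(f(g)>t+Ls)\le\Psi(z+s)$ for $s\ge0$. We also use the standard concentration bound $\mathbb P(f(g)>\mathbb Ef(g)+Ls)\le e^{-s^2/2}$.
- **Interpolation (Kolmogorov, 1949).** If $|f|\le a$ on $\mathbb R$ and $f'''$ is $M$-Lipschitz, then $|f^{(j)}|\le c\,a^{1-j/4}M^{j/4}$ for $j=1,2$.
- **Scalar Bernstein.** Consider $N$ i.i.d. variables bounded in absolute value by $M$, with second moment at most $v$. With probability at least $1-2e^{-\ell}$, their average is within $\sqrt{2v\ell/N}+4M\ell/(3N)$ of its mean.
- **Matrix Bernstein (Tropp, 2012).** Consider $N$ i.i.d. $k\times k$ matrices with $0\preceq M_i\preceq RI$ and $\mathbb EM_i\preceq I$. For $\eta\le1$, their average is $\preceq\mathbb EM_1+\eta I$ with probability at least $1-ke^{-N\eta^2/(4R)}$.

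**Lemma A.1.** Let $\delta\le1/2$, $\eta\le1/4$ and $\rho\in\{\rho_\delta,\rho_{\rm av}\}$.

(i) $\rho$ is increasing, $\rho(USU^\top)\le\|U\|\rho(S)$, and $\|S\|^{1/2}\le\frac32\rho(S)$.

(ii) $\rho_{\delta e^{-s}}\le(1+2s)\rho_\delta$ for $s\ge0$. In particular, $\rho_{(1-\eta)\delta}\le(1+4\eta)\rho_\delta$.

(iii) $\rho(S+S')\le(1+4\eta)\rho(S)+c\sqrt{\mathrm{tr}(S')\log(1/(\eta\delta))}$.

*Proof of Lemma A.1 and Proposition 1.* Monotonicity follows from Anderson's inequality, and the second claim of (i) from $\|UX\|\le\|U\|\|X\|$. Projecting on a top eigenvector gives $\rho_\delta(S)\ge\|S\|^{1/2}\Psi^{-1}(\delta/2)$. Since $\Psi^{-1}(1/4)>2/3$, this proves (i).

The map $g\mapsto\|S^{1/2}g\|$ is $\|S\|^{1/2}$-Lipschitz, and $-(\log\Psi)'\ge\sqrt{2/\pi}>3/4$ on $[0,\infty)$. Isoperimetry gives
$$\mathbb P\big(\|X\|>\rho_\delta(S)+t\|S\|^{1/2}\big)\le\Psi(\Psi^{-1}(\delta)+t)\le\delta e^{-3t/4}.$$
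Taking $t=4s/3$ and using (i) proves (ii).

The middle expression is also at most $\Psi(t)$, so $\sqrt{\mathrm{tr}\,S}\le\rho_\delta(S)+\|S\|^{1/2}\le\frac52\rho_\delta(S)$. Together with $\Psi^{-1}(\delta/2)\ge c\sqrt{\log(1/\delta)}$, this gives the lower bound in Proposition 1. The upper bound is Gaussian concentration.

A union bound gives $\rho_\delta(S+S')\le\rho_{(1-\eta)\delta}(S)+\rho_{\eta\delta}(S')$, which yields (iii). The claims for $\rho_{\rm av}$ are immediate. ∎

**Lemma A.2.** Let $p,p'$ be the trajectory densities of one policy or mixture under $A,A'$. Let $\mathsf h^2=\int(\sqrt p-\sqrt{p'})^2$. Then
$$\mathsf h^2\le\frac1{2\sigma^2}\,\mathbb E_A\sum_h\|(A-A')\phi_h\|^2.$$
For a vector-valued $g$, with $|g|_A:=(\mathbb E_A\|g\|^2)^{1/2}$,
$$\big||g|_A-|g|_{A'}\big|\le\mathsf h\sup\|g\|,\qquad\|\mathbb E_Ag-\mathbb E_{A'}g\|\le\mathsf h\,(|g|_A+|g|_{A'}).$$

*Proof.* The first claim follows from $\mathsf h^2\le\mathrm{KL}$ and the chain rule. The second is the triangle inequality for $g\sqrt p$ and $g\sqrt{p'}$ in $L^2$. For the third, factor $p-p'=(\sqrt p-\sqrt{p'})(\sqrt p+\sqrt{p'})$ and apply Cauchy–Schwarz. ∎

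**Lemma A.3.** Conditionally on the pilot, there is $\Xi\sim\mathcal N(0,\check\Gamma_{\hat\omega})$ such that $Y=\Delta_\star\Lambda_N+\sigma\Xi/\sqrt N$ whenever $\Lambda_N\preceq\Gamma_{\hat\omega}$.

*Proof.* Write $\Gamma=\Gamma_{\hat\omega}$, and index the $NH$ transitions of Step 4 by $k$. The vectors
$$\tilde\phi_k=\phi_k\mathbf 1\Big\{\textstyle\sum_{j\le k}\phi_j\phi_j^\top\preceq N\Gamma\Big\}$$
are predictable, and $\tilde\Lambda:=N^{-1}\sum_k\tilde\phi_k\tilde\phi_k^\top\preceq\Gamma$. Put
$$\Xi=\frac1{\sigma\sqrt N}\sum_kw_k\tilde\phi_k^\top+Z(\Gamma-\tilde\Lambda)^{1/2}.$$
For a fixed matrix $M$, integrating out $Z$ gives
$$\mathbb E\,e^{\langle M,\Xi\rangle-\frac12\mathrm{tr}(M\Gamma M^\top)}=\mathbb E\prod_k\exp\Big(\frac{w_k^\top M\tilde\phi_k}{\sigma\sqrt N}-\frac{\|M\tilde\phi_k\|^2}{2N}\Big)=1,$$
where the last step is successive conditioning. This identifies the law of $\Xi$. If $\Lambda_N\preceq\Gamma$, then $\tilde\phi_k=\phi_k$ for all $k$, which gives the formula for $Y$. ∎

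## B Proof of Main Result

*Proof of Theorem 1.* Fix $\Lambda=\Lambda_{\omega_0}\in\Omega_\star$. It suffices to prove the bound for this $\Lambda$, because the algorithm does not depend on it and the infimum then follows by continuity of measure. Put
$$V_0=W\check\Lambda^\dagger,\qquad\rho_0=\rho(S(\Lambda)).$$
Then $V_0(\Delta\Lambda)=W\Delta$, $\;V_0\check\Lambda V_0^\top=S(\Lambda)$, and $\|V_0\|_F^2=\mathrm{tr}(\mathcal H(\check\Lambda^\dagger)^2)$.

Every $\theta$ has $\mathcal R(\theta;A_\star)\le J(\theta;A_\star)\lesssim1$. We may therefore assume that $\|V_0\|_F\le T$ and that $T$ exceeds any required $C_{\rm poly}$, since otherwise the bound is trivial.

Let $\varepsilon=T^{-1/2}$. Let $\zeta=\varepsilon$ under (E) and $\zeta=\varepsilon^{1/2}$ under (C), so that $(\zeta\varepsilon)^2=T^{-\alpha}$. Set $r=(1+\rho_0)\zeta\varepsilon$. Condition on a pilot in $\mathcal E_1$, and write $J_\star=J(\cdot;A_\star)$ and $\hat J=J(\cdot;\hat A)$.

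**Locating the pilot controller.** Integrating Lemma D.3 along the segment from $\hat A$ to $A_\star$ gives, uniformly in $\theta$,
$$|\hat J-J_\star|\lesssim\varepsilon,\qquad\|\nabla\hat J-\nabla J_\star\|+\|\nabla^2\hat J-\nabla^2J_\star\|\lesssim\zeta.$$
Assumption 3 gives $P\succeq\mu I$. By Lemma D.1, there is $r_0\le1$ with $1/r_0\lesssim1$ such that $\nabla^2\hat J\succeq\frac\mu2I$ within distance $r_0$ of $\theta_\star$. At distance $r_0$ or more,
$$\hat J(\theta)-\hat J(\theta_\star)\ge\mu r_0^2/2-C_{\rm poly}\varepsilon>0.$$
Hence $\hat\theta$ exists, lies inside this ball, and satisfies $\nabla\hat J(\hat\theta)=0$. Strong convexity gives $e:=\|\hat\theta-\theta_\star\|\le\frac2\mu\|\nabla\hat J(\theta_\star)\|\lesssim\zeta$.

Lemma D.3 also gives $\|\nabla\hat J(\theta_\star)+G\Delta_\star\|\lesssim\zeta\varepsilon$. By Proposition 3 and Lemma A.1(i),
$$\|W\Delta_\star\|=\|V_0(\Delta_\star\Lambda)\|\le\|S(\Lambda)\|^{1/2}\|\Delta_\star\Lambda^{1/2}\|_F\le\tfrac32\rho_0\beta\sqrt{m/n}.$$
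Therefore $e\lesssim(1+\rho_0)\varepsilon$, and
$$e^2\lesssim\zeta e\lesssim r,\qquad\|\hat P-P\|\lesssim\zeta.\tag{B.1}$$
In particular, $U:=\hat P^{-1/2}P^{1/2}$ satisfies $\|U\|\le1+\eta$.

**Expanding the corrected controller.** Expand $\nabla J_\star(\hat\theta)$ in $\theta$ about $\theta_\star$, and separately in $A$ about $\hat A$. This gives
$$\|\nabla J_\star(\hat\theta)-P(\hat\theta-\theta_\star)\|\lesssim e^2,\qquad\|\nabla J_\star(\hat\theta)-\hat G\Delta_\star\|\lesssim\zeta\varepsilon.$$
By (B.1), $\|\hat P^{1/2}(\hat\theta-\theta_\star)-\hat W\Delta_\star\|\lesssim r$. On $\mathcal E_2$, Lemma A.3 gives
$$\hat W\Delta_\star-\hat VY=\big[\hat W\Delta_\star-\hat V(\Delta_\star\hat\Lambda_{\hat\omega})\big]+\hat V\big(\Delta_\star(\hat\Lambda_{\hat\omega}-\Lambda_N)\big)-\frac\sigma{\sqrt N}\hat V\Xi.$$
Using $\Delta_\star\in\mathcal K$ and (5.2), we obtain on $\mathcal E_2$
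$$\|P^{1/2}(\hat\theta_T-\theta_\star)\|\le\xi:=(1+\eta)\Big(\frac\sigma{\sqrt N}\|\hat V\Xi\|+\mathrm{bias}(\hat\omega,\hat V)+C_{\rm poly}\,r\Big).\tag{B.2}$$

**Bounding the design objective.** We evaluate $F$ at $(\omega_0,UV_0)$. By (5.1) and Lemma A.1,
$$\rho(UV_0\check\Gamma_{\omega_0}V_0^\top U^\top)\le(1+c\eta)\rho_0+C_{\rm poly}\sqrt\lambda\,\|V_0\|_F.$$
For $\Delta\in\mathcal K$, we have $UV_0(\Delta\Lambda)=\hat P^{-1/2}G\Delta$, so
$$\hat W\Delta-UV_0(\Delta\hat\Lambda_{\omega_0})=\hat P^{-1/2}(\hat G-G)\Delta+UV_0\big(\Delta(\Lambda-\hat\Lambda_{\omega_0})\big).$$
Moving first $A$ and then $\theta$ in Lemma D.3 gives $\|(\hat G-G)\Delta\|\lesssim\zeta\varepsilon+\zeta e\lesssim r$. By (5.1), the second term has norm at most $\gamma\|V_0\|_F$.

Now $\lambda,\gamma\lesssim1/T\le\zeta\varepsilon$. Since $T$ is large, we also have $1/N\le(1+c\eta)/T$ and $C_{\rm poly}\rho_0\zeta\varepsilon\le\eta\sigma\rho_0\varepsilon$. Consequently,
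$$(1+\eta)\big((1+4\eta)F(\hat\omega,\hat V)+C_{\rm poly}\,r\big)\le\xi_0:=(1+c\eta)\frac{\sigma\rho_0}{\sqrt T}+C_{\rm poly}\Big(\frac{\|V_0\|_F}T+\zeta\varepsilon\Big).\tag{B.3}$$

**Returning to the cost.** Taylor's theorem and Young's inequality give, on $\mathcal E_2$,
$$\mathcal R(\hat\theta_T;A_\star)\le\tfrac12\xi^2+C_{\rm poly}\xi^3\le\tfrac{1+\eta}2\xi^2+C_{\rm poly}\xi^4.$$
By Proposition 1, $\rho_0^2\lesssim\mathrm{tr}\,S(\Lambda)\le\|W\|_F\|V_0\|_F\lesssim\|V_0\|_F$. Since $\|V_0\|_F\le T$, it follows that $\xi_0^4\lesssim\|V_0\|_F^2/T^2+T^{-\alpha}$. Hence
$$\tfrac{1+\eta}2\xi_0^2+C_{\rm poly}\xi_0^4\le(1+c\eta)\frac{\sigma^2\rho_0^2}{2T}+C_{\rm poly}\Big(\frac{\|V_0\|_F^2}{T^2}+T^{-\alpha}\Big).\tag{B.4}$$
The event $\mathcal E_1\cap\mathcal E_2$ fails with probability at most $5de^{-\ell}=\eta\delta/T^2$.

If $\rho=\rho_\delta$, then Lemma A.1(ii), (B.2) and (B.3) show that $\xi>\xi_0$ has conditional probability at most $(1-\eta)\delta$. The total failure probability is at most $\delta$, and (B.4) gives the claim.

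If $\rho=\rho_{\rm av}$, use Minkowski's inequality and the Gaussian bound $\mathbb E\|X\|^4\le3(\mathbb E\|X\|^2)^2$. Conditionally on the pilot, they give $\mathbb E\xi^2\le\xi_0^2$ and $\mathbb E\xi^4\le3\xi_0^4$. The failure event contributes $\lesssim T^{-2}$, and (B.4) again gives the claim. ∎

*Proof of Corollary 1.* Let $\Lambda^\circ\in\Omega$ satisfy $\Lambda^\circ\succeq\lambda^\star_{\min}I$. For $\Lambda\in\Omega_\star$, apply Theorem 1 at $\Lambda'=(1-\eta)\Lambda+\eta\Lambda^\circ$. We have $S(\Lambda')\preceq S(\Lambda)/(1-\eta)$ and $\mathrm{tr}(\mathcal H\check\Lambda'^{-2})\le\mathrm{tr}(\mathcal H)/(\eta\lambda^\star_{\min})^2\lesssim1$. Take the infimum over $\Lambda$. ∎

## C Proofs for Experiment Design

Put $f_t(\tau)=\mathrm{tr}(\Sigma_t^{-1}\psi(\tau))\in[0,1]$ and $f=f_{n+1}$. If $\|\Delta\Sigma_t^{1/2}\|_F\le\beta$, then
$$\textstyle\sum_h\|\Delta\phi_h\|^2\le\beta^2f_t.\tag{C.1}$$
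Lemma A.2 with $g=\sqrt{f_t}$ therefore gives, for every policy $\pi$,
$$\|(A-A')\Sigma_t^{1/2}\|_F\le\beta\quad\Longrightarrow\quad\mathbb E_{A',\pi}f_t\le b\,\mathbb E_{A,\pi}f_t.\tag{C.2}$$

*Proof of Proposition 3.* We apply Theorem 2 of Abbasi-Yadkori et al. (2011) to each row. It states that, with probability at least $1-e^{-\ell}$ and for all $t$, the ridge error of that row in the $\Sigma_t$-norm is at most
$$\sigma\sqrt{\log\det(\Sigma_t/D)+2\ell}+\sqrt DB_A.$$
For $t\le n+1$, we have $\log\det(\Sigma_t/D)\le d_\phi\log(1+n)\le d_\phi\ell$. Projection onto a convex set containing $A_\star$ does not increase the error. So, except with probability $d_xe^{-\ell}$, we have $\|(\hat A_t-A_\star)\Sigma_t^{1/2}\|_F\le\beta$ for all $t\le n+1$.

Since $x\le2\log(1+x)$ on $[0,1]$, and $1+\mathrm{tr}\,M\le\det(I+M)$ for $M\succeq0$,
$$\sum_{t\le n}f_t(\tau_t)\le2\log\det(\Sigma/D)\le2d_\phi\ell.$$
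Any $X\in[0,1]$ has $\mathbb Ee^{-X}\le e^{-\mathbb EX/2}$. Thus $\exp\sum_t(\frac12\mathbb E_{A_\star,\pi_t}f_t-f_t(\tau_t))$ is a supermartingale. Except with probability $e^{-\ell}$,
$$\sum_{t\le n}\mathbb E_{A_\star,\pi_t}f_t\le4d_\phi\ell+2\ell\le6d_\phi\ell.$$
Let $\mathcal E_1$ be the intersection of these events. For $\pi\in\Pi_{\exp}$ and $t\le n$, the inequality $f\le f_t$, the choice of $\pi_t$, and (C.2) give
$$\mathbb E_{A_\star,\pi}f\le b\,\mathbb E_{\hat A_t,\pi}f_t\le2b\,\mathbb E_{\hat A_t,\pi_t}f_t\le2b^2\,\mathbb E_{A_\star,\pi_t}f_t.$$
Averaging over $t$ gives $\mathbb E_{A_\star,\pi}f\le m/(bn)$. One more use of (C.2) gives $\mathbb E_{\hat A,\pi}f\le m/n$. Both bounds extend to mixtures by linearity. ∎

*Proof of Proposition 4.* By (C.1) and Proposition 3, the trajectory laws of $\omega$ under $A_\star$ and $\hat A$ have $\mathsf h^2\le bm/n$. Lemma A.2 with $g=\sqrt{v^\top\psi v}$ gives
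$$\Big|\sqrt{v^\top\Lambda_\omega v}-\sqrt{v^\top\hat\Lambda_\omega v}\Big|\le\sqrt{Dbm/n}\,\|v\|.$$
Since $(x+y)^2\le(1+\eta)x^2+2y^2/\eta$,
$$\hat\Lambda_\omega\preceq(1+\eta)\Lambda_\omega+\tfrac\lambda4I,\qquad\Lambda_\omega\preceq(1+\eta)\hat\Lambda_\omega+\tfrac\lambda4I.\tag{C.3}$$
This proves the first part of (5.1).

For $\Delta\in\mathcal K$, we have $\|\Delta\psi\|_F^2\le D\,\mathrm{tr}(\Delta\psi\Delta^\top)\le D\beta^2f$. Lemma A.2 with $g=\Delta\psi$ then gives
$$\|\Delta(\Lambda_\omega-\hat\Lambda_\omega)\|_F\le2\sqrt{bm/n}\,\sqrt{D\beta^2m/n}\le\tfrac25\gamma.$$

Now condition on the pilot. Each entry of $\Delta_\star\psi$ is bounded by $\beta\sqrt D$ and has second moment at most $D\beta^2m/n$. Since $N\ge n$ and $m\ge\ell$, scalar Bernstein gives
$$\|\Delta_\star(\Lambda_N-\Lambda_{\hat\omega})\|_F\le3\beta m\sqrt{dD}/n\le\tfrac35\gamma$$
except with probability $2de^{-\ell}$. With (5.1), this proves the second part of (5.2).

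Finally, let $\lambda'=4D\ell/(\eta^2N)$. Apply matrix Bernstein to $\psi$ conjugated by $(\Lambda_{\hat\omega}+\lambda'I)^{-1/2}$, with $R=D/\lambda'$. Except with probability $d_\phi e^{-\ell}$,
$$\Lambda_N\preceq(1+\eta)\Lambda_{\hat\omega}+\eta\lambda'I.$$
Since $\eta\lambda'\le\lambda/2$, (C.3) yields $\Lambda_N\preceq\Gamma_{\hat\omega}$. ∎

## D Smoothness of the Controller Loss

**Lemma D.1.** For $i\le2$ and $j\le3$, the derivatives $\nabla_A^i\nabla_\theta^jJ$ exist on $\mathbb R^{d_\theta}\times\mathcal A$. They are bounded and Lipschitz, with constants $\lesssim1$ that do not depend on $T,\eta,\delta$.

*Proof.* The state sequence has density $p_{A,\theta}\propto\exp(-\sum_h\|w_h\|^2/2\sigma^2)$, where $w_h=x_{h+1}-A\phi(x_h,\pi_h^\theta(x_{1:h}))$.

Take $i\le3$ and $j\le4$. By Assumptions 1 and 2, the derivative of $\log p_{A,\theta}$ of order $(i,j)\ne(0,0)$ has norm $\lesssim1+\sum_h\|w_h\|$. The product rule gives
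$$\|\nabla_A^i\nabla_\theta^j(c_\theta p_{A,\theta})\|\lesssim\bar c_\theta\Big(1+\sum_h\|w_h\|\Big)^7p_{A,\theta}.$$
By Cauchy–Schwarz and Assumption 4, the right side has integral $\lesssim1$, uniformly in $(\theta,A)$.

Let $J_{ij}=\int\nabla_A^i\nabla_\theta^j(c_\theta p_{A,\theta})$. For $i\le2$ and $j\le3$, the fundamental theorem of calculus and Fubini's theorem express increments of $J_{ij}$ as line integrals of $J_{i+1,j}$ and $J_{i,j+1}$. These $J_{ij}$ are therefore Lipschitz. By continuity, they are the corresponding derivatives of $J$. ∎

In particular, with $\mathsf s_\Delta=\sigma^{-2}\sum_hw_h^\top\Delta\phi_h$,
$$\nabla_AJ[\Delta]=\mathbb E[c_\theta\mathsf s_\Delta],\qquad\nabla_A^2J[\Delta,\Delta']=\mathbb E[c_\theta\chi],\quad\chi:=\mathsf s_\Delta\mathsf s_{\Delta'}-\sigma^{-2}\sum_h\langle\Delta\phi_h,\Delta'\phi_h\rangle.\tag{D.1}$$

**Lemma D.2.** Let $\Lambda^\circ=\Lambda_{\omega^\circ}$ have maximal rank in $\Omega$, and let $\mathcal V$ be its range. Then $\phi_h\in\mathcal V$ almost surely, for every $A$ and every policy in $\Pi_{\exp}\cup\Pi^\star$. Moreover, $\Lambda^\circ\in\Omega_\star$.

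*Proof.* Under (E), $\mathcal V$ is the whole space. Under (C), convexity of $\Omega$ shows that $\mathcal V$ contains the range of each of its elements. Coverage with $M=vv^\top$, for $v\perp\mathcal V$, extends this to $\Lambda_\pi$ for $\pi\in\Pi^\star$. Trajectory laws under different $A$ are mutually absolutely continuous, which proves the first claim.

If the rows of $\Delta$ are orthogonal to $\mathcal V$, then (D.1) gives $\nabla_AJ(\theta;A_\star)[\Delta]=0$ for all $\theta$. Thus $W\Delta=0$, and $\Lambda^\circ$ is admissible. ∎

**Lemma D.3.** Let $\varepsilon,\zeta$ be as in Appendix B. Suppose that $\mathcal E_1$ holds and $T\ge C_{\rm poly}$. For all $\theta$, all $A$ on the segment from $\hat A$ to $A_\star$, and all $\Delta,\Delta'\in\mathcal K$,
$$|\nabla_AJ[\Delta]|\lesssim\varepsilon,\qquad\|\nabla_\theta\nabla_AJ[\Delta]\|+\|\nabla_\theta^2\nabla_AJ[\Delta]\|\lesssim\zeta,\qquad\|\nabla_\theta\nabla_A^2J[\Delta,\Delta']\|\lesssim\zeta\varepsilon.$$

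*Proof.* Under (E), Proposition 3 gives $\|\Delta\|_F^2\le\beta^2\mathrm{tr}(\Sigma^{-1})\le\beta^2m/(n\lambda^\star_{\min})\lesssim\varepsilon^2$ on $\mathcal K$. So the segment lies in $\mathcal A$, and Lemma D.1 gives all three bounds.

Under (C), the segment lies in $\mathcal A$ because $\|\hat A\|\le B_A$. Coverage with $M=\Sigma^{-1}$, followed by (C.2), gives $\mathbb E_{A,\theta}f\le b\kappa m/n\lesssim\varepsilon^2$. By (C.1),
$$\mathbb E\,\mathsf s_\Delta^2=\sigma^{-2}\,\mathbb E\sum_h\|\Delta\phi_h\|^2\lesssim\varepsilon^2.$$
Cauchy–Schwarz now gives $|\nabla_AJ[\Delta]|\lesssim\varepsilon$ and $\|\chi\|_{L^1}\lesssim\varepsilon^2$. Also $\|\chi\|_{L^2}\lesssim1$, since $\|\Delta\phi_h\|\le\beta$. With $p=2+\log T$, Hölder's inequality gives
$$|\nabla_A^2J[\Delta,\Delta']|\le\|c_\theta\|_{L^p}\|\chi\|_{L^1}^{1-2/p}\|\chi\|_{L^2}^{2/p}\lesssim\varepsilon^2T^{2/p}\lesssim\varepsilon^2.$$

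These bounds hold for every $\theta\in\mathbb R^{d_\theta}$. Restrict $\nabla_AJ[\Delta]$ and $\nabla_A^2J[\Delta,\Delta']$ to any line in $\theta$. Their third derivatives have Lipschitz constants $\lesssim1$, by Lemma D.1 and the bound $\|\Delta\|_F\le\beta/\sqrt D$ on $\mathcal K$.

Up to $C_{\rm poly}$, Kolmogorov's inequality bounds the first two derivatives of the first function by $\varepsilon^{3/4}$ and $\varepsilon^{1/2}$. It bounds the first derivative of the second function by $\varepsilon^{3/2}$. The line was arbitrary and $\zeta=\varepsilon^{1/2}$, so the lemma follows. ∎

## E Proofs of the Lower Bounds

In the proof of Theorem 2 the instance is fixed, and constants in $O(\cdot)$ do not depend on $T$. Let $\Pi_{\mathcal V}$ be the orthogonal projector onto $\mathcal V$, and choose $\lambda^\circ>0$ with $\Lambda^\circ\succeq\lambda^\circ\Pi_{\mathcal V}$. Lemma A.2 gives
$$\sup_\pi\|\Lambda_{A,\pi}-\Lambda_\pi\|=O(\|A-A_\star\|_F).\tag{E.1}$$
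Let $Q_\Lambda=\|X\|^2$ for $X\sim\mathcal N(0,S(\Lambda))$.

*Proof of Theorem 2(a).* Let $g\ge0$ be nondecreasing, Lipschitz, and constant on some interval $[K,\infty)$. We first show that
$$\liminf_T\sup_{A\in\mathcal B_T}\mathbb E_A\,g(L_T)\ge\inf_{\Lambda\in\Omega_\star}\mathbb E\,g(Q_\Lambda).\tag{E.2}$$

**Reduction to estimation.** Write $A=A_\star+\sigma y/\sqrt T$ and $\hat\theta_T=\theta_\star+\sigma v/\sqrt T$. Fix $R$, and suppose that $\|y\|\le R$ and $L_T\le K$.

By Lemma D.1, the function $J(\cdot;A)-J(\cdot;A_\star)$ and its gradient are uniformly $O(T^{-1/2})$. With $\bar e=\min\{\|\hat\theta_T-\theta_\star\|,1\}$, Assumption 3 gives
$$\frac{K\sigma^2}{2T}\ge J(\hat\theta_T;A)-J(\theta_\star;A)\ge\frac\mu2\bar e^2-O(T^{-1/2})\,\bar e.$$
Hence $v=O(1)$. For bounded $v'$, Taylor's theorem gives
$$J(\theta_\star+\sigma v'/\sqrt T;A)-J(\theta_\star;A)=\frac{\sigma^2}T\Big(\tfrac12v'^\top Pv'+v'^\top Gy\Big)+O(T^{-3/2}).$$
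Comparing $v'=v$ with $v'=-P^{-1}Gy$ yields $L_T\ge\|P^{1/2}v+Wy\|^2-O(T^{-1/2})$.

If instead $L_T>K$, then $g(L_T)=\sup g$. In both cases, uniformly on $\|y\|\le R$,
$$g(L_T)\ge g(\|P^{1/2}v+Wy\|^2)-o(1).\tag{E.3}$$

**The posterior.** Fix $\nu>0$ and draw $y\sim\mathcal N(0,I/\nu)$. Let $\tilde\Lambda=T^{-1}\sum_t\psi(\tau_t)$. The learner's decision rules do not depend on $y$. So, however it adapts, the posterior of $y$ is Gaussian with precision $I_{d_x}\otimes(\tilde\Lambda+\nu I)$.

Let $\bar\Lambda=T^{-1}\sum_t\Lambda_{\pi_t}\in\Omega$, where $\pi_t$ are the policies played. Given $y$, the terms $\psi(\tau_t)-\Lambda_{A,\pi_t}$ are bounded martingale differences. Together with (E.1), this shows that $\tilde\Lambda\preceq\bar\Lambda+\nu I$ with probability $1-o(1)$.

Put $\nu'=2\nu/\lambda^\circ$ and $\Lambda'=(\bar\Lambda+\nu'\Lambda^\circ)/(1+\nu')\in\Omega_\star$. On the preceding event, Lemma D.2 gives
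$$S(\tilde\Lambda+\nu I)\succeq S(\bar\Lambda+2\nu I)=S(\bar\Lambda+2\nu\Pi_{\mathcal V})\succeq\frac{S(\Lambda')}{1+\nu'}.$$
Conditionally on the data and the learner's randomness, $v$ is fixed. Anderson's inequality therefore gives
$$\mathbb E\,g(\|P^{1/2}v+Wy\|^2)\ge\inf_{\Lambda\in\Omega_\star}\mathbb E\,g\Big(\frac{Q_\Lambda}{1+\nu'}\Big)-o(1).$$
For large $T$, $\|y\|\le R$ implies $A\in\mathcal B_T$. By (E.3), the left side of (E.2) is at least the last infimum minus $(\sup g)\,\mathbb P(\|y\|>R)$. Let $R\to\infty$ and then $\nu\to0$. Since $g(x/(1+\nu'))\to g(x)$ uniformly in $x$, this proves (E.2).

**Quantiles.** Let $q<q^\star_\delta$. By Lemma A.1(ii), there are $\delta'\in(\delta,1/2]$ and $q'$ with $q<q'<q^\star_{\delta'}$. Take $g$ equal to $0$ on $[0,q]$, equal to $1$ on $[q',\infty)$, and linear in between. Then $\mathbb P_A(L_T>q)\ge\mathbb E_Ag(L_T)$, while $\mathbb Eg(Q_\Lambda)\ge\delta'$ for every $\Lambda\in\Omega_\star$. Now apply (E.2).

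**Means.** We may assume $\Phi^\star>0$. Take $g(x)=\min\{x,K\}\ge x-x^2/(4K)$. The variable $Q'=Q_\Lambda\Phi^\star/\mathbb EQ_\Lambda$ is at most $Q_\Lambda$. It has mean $\Phi^\star$ and second moment at most $3(\Phi^\star)^2$. Thus $\mathbb Eg(Q_\Lambda)\ge\Phi^\star-3(\Phi^\star)^2/(4K)$. Apply (E.2) and let $K\to\infty$. ∎

*Proof of Theorem 2(b).* We check that Theorem 1 applies with uniform constants to all $A$ near $A_\star$.

By Lemma D.1, $J(\cdot;A)$ and its first two derivatives converge uniformly to those of $J(\cdot;A_\star)$ as $A\to A_\star$. As in Appendix B, $J(\cdot;A)$ is then $\frac\mu2$-strongly convex on a fixed ball of radius $r_0$ about $\theta_\star$. Outside that ball, it exceeds its minimum by at least $\mu r_0^2/4$. Thus Assumption 3 holds with constant $\mu r_0^2/2$, the minimizer tends to $\theta_\star$, and the matrix $W$ defined at $A$ tends to the one defined at $A_\star$.

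By (E.1), condition (E) persists with $\lambda^\star_{\min}$ and $r_{\rm cost}$ halved. Under (C), Lemma D.2 and (E.1) give $\Lambda_{A,\pi}\preceq D\Pi_{\mathcal V}\preceq(2D/\lambda^\circ)\Lambda_{A,\omega^\circ}$ for $\pi\in\Pi^\star$. So coverage persists with $\kappa=2D/\lambda^\circ$.

Choose a mixture $\omega$ that nearly attains $q^\star_\delta$, or $\Phi^\star$, and gives positive weight to $\omega^\circ$. The range of $\Lambda_{A,\omega}$ is $\mathcal V$ for all $A$ near $A_\star$, so its pseudoinverse is continuous at $A_\star$. The conditioning term in Theorem 1 therefore stays bounded. By Lemma A.1(i) and (iii), the leading coefficient is upper semicontinuous at $A_\star$. Finally, $C_{\rm poly}$ is polylogarithmic in $T$ when $\eta=1/\log T$. Applying Theorem 1 at $\Lambda_{A,\omega}$ proves both claims. ∎

*Proof of Proposition 2.* Use the horizon, noise, initial state, cost and controllers of Section 1.1, with $\Pi_{\exp}=\Pi^\star$. Take the single feature
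$$\phi(x)=s\mathbf 1\{x=0\}+\mathbf 1\{x>z\},\qquad s=\frac1{2B\sqrt T},\qquad\Psi(z)=\frac1{8T},$$
and let $A_\star=a\in\{0,B\}$. A Gaussian integral gives
$$\mathcal R(\theta;a)=2^{-1/2}\big(1-e^{-(\theta-as)^2/4}\big).$$
The cost and its derivatives are bounded, so the assumptions hold with $\mu=0.3$ and $\kappa=1$.

We have $\mathcal H=2^{-3/2}s^2$ and $\Lambda\ge1/(8T)$, so $S(\Lambda)\le2^{-1/2}B^{-2}$. The upper quartile of $\chi_1^2$ is less than $\sqrt2$, and hence $q^\star_{1/4}\le B^{-2}$.

The two laws of $(x_2^t)_{t\le T}$ have KL divergence $T(Bs)^2/2=1/8$. By Pinsker's inequality, they can be coupled to agree with probability at least $3/4$. Under $a=0$, some $x_2^t$ exceeds $z$ with probability at most $1/8$. When the sequences agree and no term exceeds $z$, the states $x_3^t$ can be coupled to agree as well. The inputs do not affect the states, so the two data laws are within total variation $3/8$.

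The two optimal controllers differ by $1/(2\sqrt T)$. On one of the systems, the learner therefore misses by at least $1/(4\sqrt T)$ with probability at least $(1-3/8)/2=5/16$. On that event,
$$\mathcal R\ge2^{-1/2}\big(1-e^{-1/(64T)}\big)\ge\frac1{100T}.\qquad∎$$
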